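\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\Fq}{\mathcal{F}^{\mathrm{qcx}}}
\newcommand{\Fsq}{\mathcal{F}^{\mathrm{sqcx}}}
\newcommand{\Nicnn}{\mathcal{N}^{\mathrm{ICNN}}}
\newcommand{\Nmono}{\mathcal{N}^{\mathrm{mono}}}
\newcommand{\Nct}{\mathcal{N}^{\mathrm{IctNN}}}
\newcommand{\Niq}{\mathcal{N}^{\mathrm{IqCNN}}}

\title{Structure-Preserving Neural Approximation of Quasiconvex Functions and Their Gradients at Optimal Rates}
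\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks that are quasiconvex by construction can be assembled from input convex neural networks, monotone scalar maps, and maxima. Park and Kim proved that $O(\eps^{-(d+1)})$ parameters suffice to approximate a Lipschitz quasiconvex function of $d$ variables uniformly. Their gradient estimates require the target to have a convex latent function. We show that this hypothesis is unnecessary, and we determine the optimal exponents. Every $C^{1,1}$ quasiconvex function, with an arbitrary critical set, is approximated in $W^{1,\infty}$ by a quasiconvex ReLU network with $O(\eps^{-d})$ parameters, as in the convex case. For Lipschitz quasiconvex functions, a single monotone transform of a single convex network attains uniform error $\eps$ with $O(\eps^{-(d+1)/2})$ parameters, and such networks are dense in $W^{1,p}$ for $p<\infty$. Both rates are optimal up to a logarithm, at every depth and even with exponentially large weights. We also prove two obstructions that convex targets do not have. Gradient accuracy $\eps$ can force $\Omega(\eps^{-(d+1)})$ affine pieces, so networks built from affine probes cannot reach the optimal rate. A single latent function has worst-case condition number $\exp(\Theta(\eps^{-1}\log\eps^{-1}))$.
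\end{abstract}

\section{Introduction}

A function is quasiconvex if its sublevel sets are convex. This property allows minimization by bisection over convex feasibility problems, and it can be built into a network. If $G$ is an input convex neural network (ICNN) \cite{amos} and $\phi$ is nondecreasing, then $\phi\circ G$ is quasiconvex, and so is any finite maximum of such branches. Park and Kim \cite{pk} call the one-branch model an IctNN and the general model an IqCNN.

They ask how accurately a target can be approximated without leaving its class, and which structural hypotheses give control of the gradient. For smooth \emph{convex transformable} targets $f=\varphi\circ g$, with $g$ convex and $\varphi$ nondecreasing, they obtain $W^{1,p}$ error $\eps$ with $O(\eps^{-d})$ parameters. For general quasiconvex targets they obtain uniform error $\eps$ with $O(\eps^{-(d+1)})$ parameters, and no gradient estimate. They conclude that a recoverable convex latent function is what makes gradient-level approximation possible.

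Simple quasiconvex functions have no such latent function. A classical example is the ratio $x_2/x_1$ on a square in $\{x_1>0\}$, whose level lines are straight but not parallel. Moreover, quasiconvexity is not preserved by sums, convolutions, or partitions of unity, so the usual tools of approximation theory do not apply.

This paper answers both questions for quasiconvex functions, with the architectures of \cite{pk} unchanged. Table~\ref{tab} compares the results.

\begin{table}[h]
\centering
\small
\caption{Number of parameters for error $\eps$ in dimension $d\ge2$. The lower bounds allow every depth and all weights up to $\exp(\eps^{-k})$, for any fixed $k$.}
\label{tab}
\begin{tabular}{lllll}
\toprule
Quasiconvex target & Norm & Bound in \cite{pk} & Upper bound & Lower bound\\
\midrule
$C^{1,1}$ & $W^{1,\infty}$ & none & $\eps^{-d}$ & $\eps^{-d}/\log\eps^{-1}$\\
Lipschitz & $L^\infty$ & $\eps^{-(d+1)}$ & $\eps^{-(d+1)/2}$ & $\eps^{-(d+1)/2}/\log\eps^{-1}$\\
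Lipschitz & $W^{1,p}$, $p<\infty$ & none & density & no uniform rate\\
\bottomrule
\end{tabular}
\end{table}

The constructions start from one formula. The function
\begin{equation}\label{eq:laplace}
g_\lambda(x)=\lambda^2\int e^{\lambda t}\dist\bigl(x,\{f\le t\}\bigr)\,dt
\end{equation}
is convex, and $\lambda^{-1}\log g_\lambda$ converges to $f$ together with its gradient. A network can discretize \eqref{eq:laplace} cheaply by storing a few level sets and reusing each of them for many values of $t$. The right spacing of the stored levels depends on $|\nabla f|$, which may vary over many orders of magnitude along one level set. We therefore use one branch for each dyadic size of the gradient, and we shift the branches so that the maximum always selects an accurate one.

Our contributions are the following.
\begin{itemize}
\item Every $C^{1,1}$ quasiconvex function has a structure-preserving $W^{1,\infty}$ approximation at the convex rate. No assumption is made on critical points or on the curvature of level sets.
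\item For Lipschitz targets, one branch suffices with the square root of the previous parameter count. One branch also gives density in $W^{1,p}$.
\item Depth cannot improve either exponent.
\item Maxima of monotone responses to affine probes, which are the approximants constructed in \cite{pk}, lose at least a factor $\eps^{-1}$ at the gradient level. We also determine the sharp order of the logarithmic condition number of a one-branch approximation.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:prelim} and~\ref{sec:arch} fix the classes and architectures, and Section~\ref{sec:main} states the results. Sections~\ref{sec:smooth} and~\ref{sec:lip} treat smooth and Lipschitz targets. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

\subsection{Structure-Preserving Neural Approximation}
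The closest work is \cite{pk}, from which we take the architectures and the sequential realization of max-affine functions. Max-affine rates for convex targets appear in \cite{balazs}, and semiconcave targets are treated in \cite{kunisch}. Limitations of ICNNs are studied in \cite{gagneux,hertrich}. Hertrich and Loho \cite{hertrich} move affine terms from one unit to another without changing the network function, and our rounding argument uses the same operation. For unconstrained ReLU networks, depth can beat the exponents suggested by metric entropy \cite{yarotsky}. A lower bound for all depths therefore needs an argument specific to the architecture.

\subsection{Convexification of Quasiconvex Functions}
De Finetti \cite{definetti} and Fenchel \cite{fenchel} asked which quasiconvex functions are convex transformable; see \cite{kannai77,connell} for characterizations. Kannai \cite{kannai74} and Mas-Colell \cite{mascolell} proved that convex preferences can be approximated by concavifiable ones. Qualitative approximation by a single latent function is thus classical. So are exponential transforms \cite{avriel} and the assignment of rapidly increasing values to nested convex sets; see \cite{bolte} for a recent use of the latter. Our new results concern the parameter counts, the gradients of nonsmooth or degenerate targets, and the conditioning.

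\subsection{Polytopal and Conforming Approximation}
We approximate each level set by the method of Dudley \cite{dudley} and Bronshtein and Ivanov \cite{bi}, which takes a net on an outer parallel surface. Chon\'e and Le~Meur \cite{chone} showed that convex finite elements on fixed families of meshes need not be dense. Theorem~\ref{thm:pieces} is an obstruction of a similar kind for quasiconvexity, and it applies to every mesh.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Let $d\ge2$, and let $K\subset\R^d$ be compact and convex with $0\in\operatorname{int}K$. Fix $0<\delta\le1$. Let $K_\delta$ be the open $\delta$-neighborhood of $K$, let $K'$ be the closure of $K_{\delta/2}$, and put $R=\operatorname{diam}K_\delta$. We write $|\cdot|$ for the Euclidean norm, $\Ball(x,r)$ for a closed ball, and $\#$ for cardinality. Unless stated otherwise, the constants $c,C>0$ and those implicit in $O(\cdot)$ depend only on $d,K,\delta$ and may change from line to line.

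\subsection{Quasiconvex function classes}
\begin{definition}[Lipschitz class]
$\Fq(L)$ consists of the quasiconvex $L$-Lipschitz functions $f:K\to\R$ with $f(0)=0$.
\end{definition}

\begin{definition}[Smooth class]
$\Fsq(M)$ consists of the differentiable quasiconvex functions $f:K_\delta\to\R$ such that $f(0)=0$, $|\nabla f|\le M$, and $\nabla f$ is $M$-Lipschitz.
\end{definition}

After enlarging $M$, the smooth class contains the convex and convex transformable classes of \cite{pk}. The next estimate is the basis of \cite{dudley,bi}.

\begin{lemma}[Nearby supporting planes]\label{lem:dudley}
Let $\nu,\nu'$ be unit vectors with $\nu\cdot(y'-y)\le0$ and $\nu'\cdot(y-y')\le0$. If $|(y+\nu)-(y'+\nu')|\le\xi$, then $|\nu-\nu'|\le\xi$ and $\nu\cdot(y'-y)\ge-\xi^2/2$.
\end{lemma}

\begin{proof}
The squared distance is the sum of the four nonnegative terms $|y-y'|^2$, $|\nu-\nu'|^2$, $2\nu\cdot(y-y')$, and $2\nu'\cdot(y'-y)$.
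\end{proof}

\section{Input quasiconvex neural network architectures}\label{sec:arch}

\subsection{ICNN, IctNN, and IqCNN}
\begin{definition}[ICNN]
A network $G\in\Nicnn$ has ordered units $z_v$ and an output of the form
\[
z_v=\relu(p_v),\qquad p_v=\sum_{u<v}w_{uv}z_u+a_v\cdot x+b_v,\qquad G=\sum_u w_{u}z_u+a\cdot x+b,
\]
where all hidden weights $w_{uv},w_u$ are nonnegative. The count $n(G)$ is the number of nonzero hidden weights, plus $d+1$ for each unit and for the output.
\end{definition}

\begin{definition}[IctNN and IqCNN]
Let $\Nmono$ be the class of continuous nondecreasing piecewise affine functions on $\R$ that have finitely many knots and are constant outside a bounded interval. Each knot counts as two parameters. Set
\[
\Nct=\{\phi\circ G:\phi\in\Nmono,\ G\in\Nicnn\},
\]
and let $\Niq$ consist of the finite maxima of such branches. The count $n(F)$ is summed over the branches. The \emph{weights} of $F$ are the coefficients of each $G$ and the knots, values at the knots, and slopes of each $\phi$.
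\end{definition}

Every $p_v$ and $G$ is convex, so every IqCNN is quasiconvex on $\R^d$.

\subsection{Bounded-width realization}
Our upper bounds use only layered ICNNs of bounded width. They remain valid if zero weights are counted too.

\begin{lemma}\label{lem:real}
Let $P_1,\dots,P_J$ be max-affine functions with $m$ pieces in total, and let
\[
G=c_0+\sum_{k=1}^N c_k\relu\bigl(\alpha_kP_{j_k}+\beta_kP_{j_k+1}+b_k\bigr),\qquad c_k,\alpha_k,\beta_k\ge0,
\]
where $P_{J+1}=0$. Then $G$ is a layered ICNN of width $4$ and depth $O(m+N)$.
\end{lemma}

\begin{proof}
For affine $u_1,\dots,u_q$, the chain $z_1=0$, $z_{i+1}=\relu(z_i+u_i-u_{i+1})$ satisfies $\max_iu_i=z_q+u_q$, as in \cite{pk}. A unit is nonnegative, so it can be copied to the next layer with weight one. Process the indices $j$ in increasing order. Two channels compute and then hold the chains for $P_j$ and $P_{j+1}$. The third computes the summands with $j_k=j$, one per layer, and the fourth accumulates them.
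\end{proof}

\section{Summary of main results}\label{sec:main}

\subsection{Approximation guarantees}

\begin{theorem}[IqCNN approximation of smooth quasiconvex functions]\label{thm:smooth}
For every $f\in\Fsq(M)$ and $0<\eps\le M$ there is $F\in\Niq$ with
\[
\|f-F\|_{W^{1,\infty}(K)}\le\eps,\qquad n(F)\le C(M/\eps)^d.
\]
If $\nabla f\ne0$ on $K$, one can take $F\in\Nct$, with $C$ depending also on $M/\min_K|\nabla f|$.
\end{theorem}

\begin{theorem}[IctNN approximation of Lipschitz quasiconvex functions]\label{thm:lip}
For every $f\in\Fq(L)$ and $0<\eps\le L$ there is $F\in\Nct$ with
\[
\|f-F\|_{L^\infty(K)}\le\eps,\qquad n(F)\le C(L/\eps)^{(d+1)/2}.
\]
For $L=1$, the same bounds hold for an IqCNN whose weights are $O(1/\eps)$.
\end{theorem}

\begin{theorem}[Sobolev density]\label{thm:dense}
For $1\le p<\infty$, every $f\in\Fq(L)$ is a $W^{1,p}(K)$ limit of networks in $\Nct$.
\end{theorem}

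\subsection{Lower bounds}
In the next three theorems $\eps$ is sufficiently small, depending on $d,K,\delta$.

\begin{theorem}[Optimality at every depth]\label{thm:lower}
Let $W\ge16$, and consider the IqCNNs with $n(F)\le n$ whose weights have absolute value at most $W$.
\begin{enumerate}[label=(\roman*)]
\item If they approximate every $f\in\Fq(1)$ within $\eps$ in $L^\infty(K)$, then
\[n\ge c\,\eps^{-(d+1)/2}\big/\bigl(\log\eps^{-1}+\log\log W\bigr).\]
\item If they approximate every $f\in\Fsq(1)$ within $\eps$ in $W^{1,\infty}(K)$, then
\[n\ge c\,\eps^{-d}\big/\bigl(\log\eps^{-1}+\log\log W\bigr).\]
\end{enumerate}
\end{theorem}

For $L=M=1$, the networks of Theorems~\ref{thm:smooth} and~\ref{thm:lip} have weights at most $\exp(C\eps^{-3})$. The bounds therefore match up to one logarithm.

\begin{theorem}[Number of affine pieces]\label{thm:pieces}
There is a real-analytic $f\in\Fsq(1)$, independent of $\eps$, such that every continuous piecewise affine quasiconvex $F$ with $\|f-F\|_{W^{1,\infty}(K)}\le\eps$ has at least $c\,\eps^{-(d+1)}$ distinct gradients. In particular, networks $\max_i\phi_i(a_i\cdot x)$ need $c\,\eps^{-(d+1)}$ parameters.
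\end{theorem}

For $G$ convex on $K$ and $\phi$ nondecreasing and Lipschitz, put
\[\cond(\phi,G)=\operatorname{Lip}(\phi)\,\bigl(\sup_KG-\inf_KG\bigr).\]
This number is unchanged by rescaling the latent variable.

\begin{theorem}[Conditioning of a single latent function]\label{thm:cond}
\[
c\,\frac{\log\eps^{-1}}{\eps}\le\sup_{f\in\Fq(1)}\ \inf_{\sup_K|f-\phi\circ G|\le\eps}\log\cond(\phi,G)\le C\,\frac{\log\eps^{-1}}{\eps}.
\]
\end{theorem}

\section{IqCNN approximation of smooth quasiconvex functions}\label{sec:smooth}

This section proves Theorem~\ref{thm:smooth}. By scaling we take $M=1$. Put $\gamma(x)=|\nabla f(x)|$ and $t_*=\inf f-1$. Where $\gamma(y)>0$, put
\[
\nu(y)=\nabla f(y)/\gamma(y),\qquad \ell_y(x)=\nu(y)\cdot(x-y),\qquad p(y)=y+\nu(y).
\]
We use freely the bounds $|f(x+v)-f(x)-\nabla f(x)\cdot v|\le|v|^2/2$, $|\gamma(x)-\gamma(y)|\le|x-y|$, and $|\nu(x)-\nu(y)|\le2|x-y|/\gamma(y)$. Quasiconvexity gives, on $K_\delta$,
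\begin{equation}\label{eq:qc}
f(x)\le f(y)\ \Longrightarrow\ \ell_y(x)\le0,\qquad\qquad \ell_y(x)\ge0\ \Longrightarrow\ f(x)\ge f(y).
\end{equation}
The first implication follows by differentiating along the segment from $y$ to $x$. The second follows from the first by continuity.

\subsection{Preliminary bounds}

\begin{lemma}[Tangent planes of level sets]\label{lem:tangent}
Let $x,y\in K'$ with $\gamma(y)>0$.
\begin{enumerate}[label=(\roman*)]
\item If $|a|<\delta/2$ and $\ell_y(x)\ge a$, then $f(y)\le f(x)-a\gamma(x)+a^2/2$.
\item $\ell_y(x)\le C\,(f(x)-f(y))_+/\gamma(y)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $a\ge0$, let $z=x-a\nu(x)$, with any unit vector in place of $\nu(x)$ when $\gamma(x)=0$. If $a<0$, let $z=x-a\nu(y)$. In both cases $\ell_y(z)\ge0$, so $f(y)\le f(z)\le f(x)-a\gamma(x)+a^2/2$.

(ii) By \eqref{eq:qc} we may assume $f(x)>f(y)$. Put $v=2(f(x)-f(y))/\gamma(y)$. If $v\ge\delta\gamma(y)/2$, the claim follows from $\ell_y(x)\le R$. Otherwise $z=y+v\nu(y)$ lies in $K_\delta$, $\gamma(z)>0$, and $f(z)\ge f(y)+v\gamma(y)/2=f(x)$. Hence $\ell_z(x)\le0$, and
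\[
\ell_y(x)\le\ell_y(x)-\ell_z(x)=(\nu(y)-\nu(z))\cdot(x-z)+v\le(2R+1)v/\gamma(y).\qedhere
\]
\end{proof}

The next lemma shows that few planes are needed where the gradient is small.

\begin{lemma}[Counting tangent planes]\label{lem:count}
Let $0<r\le\mu\le1$, $r<\delta/2$, and $B\ge1$. Let $Y\subset\{y\in K':0<\gamma(y)\le B\mu\}$. Suppose that any distinct $y,y'\in Y$ satisfy $|f(y)-f(y')|\ge r\mu$ or $|p(y)-p(y')|\ge r/\sqrt\mu$. Then
\[\#Y\le CB\,r^{-d}\mu^{(d-1)/2}.\]
\end{lemma}

\begin{proof}
Put $\hat f(q)=\inf\{f(z):z\in K_\delta\cap\Ball(q,1)\}$, and consider the cylinders
\[
Z_y=\bigl\{p(y)+a\nu(y)+v:\ 0\le a\le r/4,\ v\perp\nu(y),\ |v|\le r/(4\sqrt\mu)\bigr\}.
\]
They lie in a fixed ball and have volume $c\,r^d\mu^{-(d-1)/2}$. Let $q\in Z_y$. Then $\ell_y\ge0$ on $\Ball(q,1)$, and $|q-y|\le1+r/4+r^2/(32\mu)\le1+r$. Consequently
\[
f(y)\le\hat f(q)\le f(y)+r\gamma(y)+r^2/2\le f(y)+2Br\mu.
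\]
If also $q\in Z_{y'}$ with $y'\ne y$, then $|p(y)-p(y')|<r/\sqrt\mu$, so $|f(y)-f(y')|\ge r\mu$. Thus $q$ lies in at most $2B+1$ cylinders. Comparing volumes proves the claim.
\end{proof}

\subsection{Approximation at one gradient scale}

The following branch is accurate where $\gamma$ is comparable to $\mu$. It carries a deliberate bias $Ar\gamma$, which will later decide which branch attains the maximum.

\begin{proposition}\label{prop:branch}
Let $A\ge1$ and $B\ge2$, and let $h>0$ be sufficiently small in terms of $A,B,d,K,\delta$. Let $h\le\mu\le1$ and $r=h\mu^{1/8}$. There is $F_\mu\in\Nct$ with $n(F_\mu)\le Ch^{-d}\mu^{1/4}$ such that:
\begin{enumerate}[label=(\alph*)]
\item $F_\mu\le f+Ar\gamma+(C+\log A)\,r\mu$ on $K$;
\item on $\{x\in K:\mu/B\le\gamma(x)\le B\mu\}$ we have $F_\mu\ge f+Ar\gamma-Cr\mu$, and $|\nabla F_\mu-\nabla f|\le C_Ah$ almost everywhere.
\end{enumerate}
Here and in the proof, constants may depend on $B$. Only those with the subscript $A$ depend on $A$.
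\end{proposition}

\begin{proof}
Put
\[
\Delta=r\mu,\qquad \Lambda=1+\log(1/\mu),\qquad \lambda=\Lambda/\Delta,\qquad \kappa=\lambda r^2=\Lambda r/\mu.
\]
For small $h$,
\begin{equation}\label{eq:scales}
h\le r/\mu\le\kappa\le h^{1/9},\qquad \mu\kappa\le Ch,\qquad h^{-1}\le\lambda\le h^{-3}.
\end{equation}

\emph{Step 1: construction.}
Let $U=\{y\in K':\mu/(2B)\le\gamma(y)\le2B\mu\}$. For $j\in\Z$, let $Y_j$ be a maximal subset of $U\cap\{f=j\Delta\}$ in which distinct points satisfy $|p(y)-p(y')|\ge r/\sqrt\mu$. When $Y_j\ne\emptyset$, put $P_{j\Delta}=\max_{y\in Y_j}\ell_y$. When $Y_j$ and $Y_{j+1}$ are both nonempty, define $P_t$ for $j\Delta\le t\le(j+1)\Delta$ by linear interpolation in $t$. Each $P_t$ is convex and $1$-Lipschitz. Let $\Theta$ be the set of points of $r^2\Z$ in these intervals, and put
\[
G=e^{\lambda t_*}+\kappa\lambda\mu\sum_{t\in\Theta}e^{\lambda t}\relu(P_t+Ar).
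\]
Let $\phi\in\Nmono$ interpolate $\lambda^{-1}\log$ at the knots $e^{\lambda t}$, $t\in\Theta\cup\{t_*\}$, and set $F_\mu=\phi\circ G$. Concavity of the logarithm gives $F_\mu\le\lambda^{-1}\log G$.

\emph{Step 2: size.}
By Lemma~\ref{lem:count},
\[\sum_j\#Y_j\le Cr^{-d}\mu^{(d-1)/2}=Ch^{-d}\mu^{(3d-4)/8}\le Ch^{-d}\mu^{1/4}.\]
If $d\ge3$, then $\#\Theta\le Cr^{-2}\le Ch^{-3}\mu^{3/4}$, because $\mu\ge h$. If $d=2$, apply Lemma~\ref{lem:count} with $\delta\mu/4$ in place of $r$ to a maximal subset of $U$ whose values of $f$ are $\delta\mu^2/4$-separated. It shows that $f(U)$, and hence $\Theta$, is covered by $C\mu^{-3/2}$ intervals of length $C\mu^2$. Thus $\#\Theta\le C\mu^{1/2}r^{-2}=Ch^{-2}\mu^{1/4}$. In both cases Lemma~\ref{lem:real} gives the asserted size.

\emph{Step 3: proof of (a).}
Fix $x\in K$, abbreviate $\gamma=\gamma(x)$, and put
\[
E=e^{\lambda(f(x)+Ar\gamma)},\qquad s=s(t)=\lambda\bigl(f(x)+Ar\gamma-t\bigr).
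\]
Then $e^{\lambda t}=Ee^{-s}$, and $s$ lies in a coset of $\kappa\Z$. Suppose that the term with index $t$ is nonzero at $x$. Then $\ell_y(x)\ge-Ar$ for some $y\in U$ with $f(y)\ge t-\Delta$. Lemma~\ref{lem:tangent}(i) and $A^2r^2\le\Delta$ give
\begin{equation}\label{eq:support}
s\ge-2\Lambda .
\end{equation}
For these terms, Lemma~\ref{lem:tangent}(ii) gives
\[P_t(x)\le C(f(x)-t+\Delta)_+/\mu^2\le C(s+2\Lambda)/(\lambda\mu^2).\]
Since $\lambda\mu r=\Lambda$ and $1/\mu\le e^\Lambda$,
\[
\frac{G(x)}{E}\le1+\kappa\sum_{s\ge-2\Lambda}e^{-s}\Bigl(\frac{C(s+2\Lambda)}{\mu}+A\Lambda\Bigr)\le CAe^{3\Lambda}.
\]
Taking logarithms and dividing by $\lambda=\Lambda/\Delta$ proves (a).

\emph{Step 4: local form of $P_t$.}
From now on $\mu/B\le\gamma\le B\mu$. Let $r\le b\le c\mu$ with $c$ small. We claim that if $|t-f(x)|\le b\gamma$, then $t$ lies in one of the intervals of Step 1, and
\begin{equation}\label{eq:local}
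P_t(x')=\frac{f(x)-t}{\gamma}+\nu(x)\cdot(x'-x)+O(b^2/\mu)\qquad\text{for }|x'-x|\le b.
\end{equation}
The main term is affine in $t$, and $\Delta\le Bb\gamma$. It therefore suffices to treat $t=j\Delta$ with $|t-f(x)|\le(B+1)b\gamma$. Put $u=(f(x')-t)/\gamma(x')$. Then $u=O(b)$, and $u$ differs from the main term by $O(b^2/\mu)$.

Let $a_\pm=u\pm C'b^2/\mu$. Choosing $C'$ large and then $c$ small, we have $a_\pm=O(b)$ and $a_\pm^2/2<C'b^2\gamma(x')/\mu$. Lemma~\ref{lem:tangent}(i) then shows that $\ell_y(x')<a_+$ for all $y\in Y_j$. This is the upper bound in \eqref{eq:local}.

The same inequality gives $f(x'-a_+\nu(x'))<t<f(x'-a_-\nu(x'))$. Hence $f(z)=t$ for some $z=x'-u'\nu(x')$ with $a_-\le u'\le a_+$. Since $|z-x|=O(b)$, we have $z\in U$. By maximality there is $y\in Y_j$ with $|p(y)-p(z)|\le r/\sqrt\mu$. By \eqref{eq:qc} and Lemma~\ref{lem:dudley}, $\ell_y(z)\ge-r^2/\mu$ and
\[
1-\nu(y)\cdot\nu(x')=\tfrac12|\nu(y)-\nu(x')|^2\le C\bigl(r^2/\mu+b^2/\mu^2\bigr)\le Cb/\mu.
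\]
Thus $\ell_y(x')=\ell_y(z)+u'\,\nu(y)\cdot\nu(x')\ge u-Cb^2/\mu$, and the claim follows.

Because $P_t$ is convex, \eqref{eq:local} implies that each subgradient of $P_t$ at $x$ is $\nu(x)+O(b/\mu)$.

\emph{Step 5: proof of (b).}
Let $S=\log^2(1/h)$. For $|s|\le S$ apply Step 4 with $b=r(A+B|s|)$, which is at most $c\mu$ for small $h$. It shows that every $t\in r^2\Z$ with $|s|\le S$ belongs to $\Theta$, and that
\begin{equation}\label{eq:terms}
\begin{split}
\lambda\gamma\,(P_t(x)+Ar)&=s+O_A\bigl(\kappa(1+s^2)\bigr),\\
\nabla P_t(x)&=\nu(x)+O_A\bigl(\kappa(1+|s|)\bigr).
\end{split}
\end{equation}
In statements about gradients we exclude the null set where some unit or $F_\mu$ is not differentiable.

Since $\kappa S\to0$ as $h\to0$, the number $P_t(x)+Ar$ has the sign of $s$ for all but $O_A(1)$ of these indices, and the exceptions have $s=O_A(\kappa)$. The terms with $s<-S$ vanish by \eqref{eq:support}. The constant term and the terms with $s>S$ contribute at most $e^{-\lambda}+C\lambda e^{-S}\le\kappa$ to $G/E$ and to $|\nabla G|/(\lambda\mu E)$. The Riemann sums $\kappa\sum_{0<s\le S}e^{-s}$ and $\kappa\sum_{0<s\le S}se^{-s}$ both equal $1+O(\kappa)$. Summing \eqref{eq:terms} therefore gives
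\[
G(x)=E\,\frac{\mu}{\gamma}\,\bigl(1+O_A(\kappa)\bigr),\qquad
\nabla G(x)=E\lambda\mu\,\bigl(\nu(x)+O_A(\kappa)\bigr).
\]
In particular $|\log(G(x)/E)|\le\log(2B)<S-1$. So consecutive knots of $\phi$ near $G(x)$ have ratio $e^\kappa$, and the slopes of $\phi$ at $G(x)$ are $(1+O(\kappa))/(\lambda G(x))$. It follows that
\[
F_\mu(x)\ge\lambda^{-1}\log G(x)-r^2\ge f(x)+Ar\gamma-C\Delta
\]
and that $\nabla F_\mu(x)=\gamma\nu(x)+O_A(\mu\kappa)$. By \eqref{eq:scales}, this proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}

\begin{proof}
If $\nabla f\ne0$ on $K$, use Proposition~\ref{prop:branch} with $\mu=A=1$ and $B=2/\min_K\gamma$. For the general case, let $h$ be a small power of $2$. It suffices to attain error $Ch$ with $Ch^{-d}$ parameters.

\emph{Step 1: selection of the scale.}
For $\mu\in\{h,2h,4h,\dots,1\}$ take $F_\mu$ with $B=4$, and put
\[
\widehat F_\mu=F_\mu-\tfrac19Ah\mu^{9/8},\qquad F^\flat=\max_\mu\widehat F_\mu,\qquad T_\mu(\gamma)=\mu^{1/8}\gamma-\tfrac19\mu^{9/8}.
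\]
Thus $T_\mu$ is the tangent at $\mu$ to the strictly convex function $\frac89\gamma^{9/8}$. Proposition~\ref{prop:branch} states that
\begin{equation}\label{eq:sandwich}
-Ch\mu^{9/8}\ \le\ \widehat F_\mu-f-Ah\,T_\mu(\gamma)\ \le\ (C+\log A)h\mu^{9/8}.
\end{equation}
The upper bound holds on all of $K$, and the lower bound holds where $\gamma/4\le\mu\le4\gamma$.

Let $x\in K$ with $\gamma=\gamma(x)\ge h$. If $\mu>4\gamma$, choose a dyadic $\mu'\in[\gamma,2\gamma)$. If $\mu<\gamma/4$, choose a dyadic $\mu'\in(\gamma/2,\gamma]$. The derivative $\partial_mT_m(\gamma)=\frac18m^{-7/8}(\gamma-m)$ has one sign between $\mu$ and $\mu'$. Integrating it over $[\mu/2,\mu]$ in the first case and over $[\gamma/4,\gamma/2]$ in the second gives
\[
T_{\mu'}(\gamma)-T_\mu(\gamma)\ge c_1\max(\mu,\mu')^{9/8}
\]
with an absolute constant $0<c_1\le1/9$. Fix $A$ so that $c_1A>2C+\log A$, with $C$ from \eqref{eq:sandwich}. Then $\widehat F_{\mu'}(x)>\widehat F_\mu(x)$. Hence only branches with $\gamma/4\le\mu\le4\gamma$ attain the maximum at $x$.

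The gradient of a finite maximum agrees almost everywhere with that of a branch attaining it. Using Proposition~\ref{prop:branch}(b), and \eqref{eq:sandwich} with $\mu\in(\gamma/2,\gamma]$ for the lower bound, we get
\begin{equation}\label{eq:regular}
f\le F^\flat\le f+Ch\quad\text{and}\quad|\nabla F^\flat-\nabla f|\le Ch\ \text{ a.e.}\qquad\text{on }K\cap\{\gamma\ge h\}.
\end{equation}
Since $A/9>C+\log A$, the upper bound in \eqref{eq:sandwich} also gives
\begin{equation}\label{eq:crit}
F^\flat\le f+Ah^2\qquad\text{on }K\cap\{\gamma<h\}.
\end{equation}
The size of $F^\flat$ is at most $Ch^{-d}\sum_\mu\mu^{1/4}\le Ch^{-d}$.

\emph{Step 2: nearly critical points.}
Cover $K\cap\{\gamma<h\}$ by $Ch^{-d}$ balls $\Ball(y,h)$ centered in this set. For a center $y$ put $t_y=f(y)-12h^2$. Then $f\ge t_y$ on $\Ball(y,4h)$. Separating this ball from the open convex set $\{f<t_y\}$, which may be empty, we find an affine function $a_y$ with
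\[
|\nabla a_y|=1,\qquad a_y(y)=4h,\qquad f\ge t_y\ \text{ on }K_\delta\cap\{a_y\ge0\}.
\]
Let $\psi_y\in\Nmono$ take the values $t_*$, $t_y-h^2$, and $t_y+(A+15)h^2$ at the knots $h$, $2h$, and $3h$. Define
\[
F=\max\bigl\{F^\flat,\ \max_y\psi_y\circ a_y\bigr\}\in\Niq,\qquad n(F)\le Ch^{-d}.
\]
On $\Ball(y,h)$ we have $a_y\ge3h$ and $f\le t_y+14h^2$, so $\psi_y\circ a_y>f+Ah^2$. By \eqref{eq:regular} and \eqref{eq:crit}, $F\ge f$ on $K$, and $F^\flat$ attains the maximum only where \eqref{eq:regular} applies.

Suppose finally that $F(x)=\psi_y(a_y(x))$. Since $F(x)\ge f(x)>t_*$, we have $a_y(x)>h$. Then $f(x)\ge t_y$, which forces $a_y(x)>2h$. So this branch has slope at most $(A+16)h$ at $x$, and $0\le F(x)-f(x)\le(A+15)h^2$. Moreover $f\ge t_y$ on $\Ball(x,h)$, so
\[t_y\le f(x)-h\gamma(x)+h^2/2\le t_y+(A+16)h^2-h\gamma(x).\]
Thus $\gamma(x)\le(A+16)h$, and the gradient error is $O(h)$ here as well.
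\end{proof}

\section{IctNN approximation of Lipschitz quasiconvex functions}\label{sec:lip}

In this section $L=1$, $t_0=\min_Kf$, and $S_t=\{x\in K:f(x)\le t\}$.

\subsection{Proof of Theorem~\ref{thm:lip}}

\begin{proof}
It suffices to attain error $3\eps$. Put $t_j=t_0+j\eps$ and $J=\lceil R/\eps\rceil$. For $0\le j\le J$, take a maximal $\xi$-separated subset of $\partial(S_{t_j}+\Ball(0,1))$, where $\xi=\sqrt{\eps/2}$. It has $O(\xi^{-(d-1)})$ points, since the $\xi$-neighborhood of this convex surface has volume $O(\xi)$. Write each point as $y+\nu$, with $y$ its projection onto $S_{t_j}$. Let $P_j$ be the maximum of the functions $\nu\cdot(x-y)$.

Then $P_j\le0$ on $S_{t_j}$ and $P_j\le R$ on $K$. If $x$ has distance $s\ge\eps$ from $S_{t_j}$, write $x=y'+s\nu'$ with $y'$ its projection. Lemma~\ref{lem:dudley} gives $P_j(x)\ge s(1-\xi^2/2)-\xi^2/2\ge\eps/2$.

Let $q=\max(2R,2/\eps)$ and $G=\sum_jq^j\relu(P_j)$. Let $\phi\in\Nmono$ take the value $t_j$ at the knot $q^j$. Suppose that $t_j\le f(x)\le t_{j+1}$. The terms with index above $j$ vanish, so $G(x)\le2Rq^j\le q^{j+1}$. If $j\ge1$, then $\dist(x,S_{t_{j-1}})\ge\eps$, so $G(x)\ge q^{j-1}\eps/2\ge q^{j-2}$. Hence $|\phi(G(x))-f(x)|\le3\eps$. By Lemma~\ref{lem:real}, the size is $O(J\xi^{-(d-1)})=O(\eps^{-(d+1)/2})$.

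For the last assertion, let $\phi_j$ rise from $t_0$ at $0$ to $t_j$ at $\eps/2$. The same properties of $P_j$ give $f-2\eps\le\max_j\phi_j\circ P_j\le f$.
\end{proof}

\subsection{Convexification with convergent gradients}
Put $D_t=\dist(\cdot,S_t)$ for $t\ge t_0$, and $D_t=D_{t_0}+t_0-t$ for $t<t_0$. On $K$ define
\[
g_\lambda=\lambda^2\int_\R e^{\lambda t}D_t\,dt,\qquad f_\lambda=\lambda^{-1}\log g_\lambda,\qquad\lambda=1,2,\dots.
\]

\begin{proposition}\label{prop:convexify}
The function $g_\lambda$ is convex, $f_\lambda$ is $1$-Lipschitz,
\[0\le f_\lambda-f\le\lambda^{-1}\log(1+\lambda R),\]
and $\nabla f_\lambda\to\nabla f$ almost everywhere on $K$.
\end{proposition}

\begin{proof}
Each $D_t$ is convex. It vanishes at $x$ for $t\ge f(x)$, and $u\le D_{f(x)-u}(x)\le R+u$ for $u>0$. Integration gives $e^{\lambda f}\le g_\lambda\le(1+\lambda R)e^{\lambda f}$.

Let $x$ be an interior point at which $f$ and all $g_\lambda$ are differentiable. If $f(x)=t_0$, all these functions are minimal at $x$ and have zero gradient there. Otherwise let $v_u$ be the unit vector pointing to $x$ from its nearest point in $S_{\max(f(x)-u,\,t_0)}$. This is a subgradient of $D_{f(x)-u}$ at $x$. An integral of subgradients is a subgradient, so
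\[
\nabla f_\lambda(x)=\int_0^\infty e^{-s}v_{s/\lambda}\,ds\Big/\int_0^\infty e^{-s}\lambda D_{f(x)-s/\lambda}(x)\,ds.
\]
The denominator is at least $1$, which proves the Lipschitz bound.

If $\nabla f(x)=0$, then $D_{f(x)-u}(x)/u\to\infty$ as $u\to0$. The denominator tends to infinity by Fatou's lemma. If $\gamma=|\nabla f(x)|>0$, differentiability gives $D_{f(x)-u}(x)=u/\gamma+o(u)$. Expanding $f$ at the nearest point then gives $\nabla f(x)\cdot v_u\ge\gamma-o(1)$, so $v_u\to\nabla f(x)/\gamma$. The ratio $D_{f(x)-u}(x)/u$ is bounded in $u$. By dominated convergence, $\nabla f_\lambda(x)\to\nabla f(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
By Proposition~\ref{prop:convexify}, $f_\lambda\to f$ in $W^{1,p}(K)$. Fix $\lambda$. Let $G_k$ be the maximum of supporting planes of $g_\lambda$ at the first $k$ points of a dense sequence in $\operatorname{int}K$. These functions are equi-Lipschitz and converge uniformly to $g_\lambda$. Limits of their subgradients are subgradients of $g_\lambda$, so $\nabla G_k\to\nabla g_\lambda$ almost everywhere. Let $\phi_k$ interpolate $\lambda^{-1}\log$ with mesh size $1/k$ on a compact interval in $(0,\infty)$ whose interior contains $g_\lambda(K)$. Then $\phi_k\circ G_k\to f_\lambda$ in $W^{1,p}(K)$ by dominated convergence.
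\end{proof}

\begin{remark}
No rate holds uniformly over $\Fq(1)$ in $W^{1,p}$. On any line, a network has a number of pieces bounded in terms of $n(F)$. If $f$ depends only on $x_1$ and $\partial_1f$ alternates between $0$ and $1$ at a much higher frequency, the $W^{1,1}$ error is at least $c$.
\end{remark}

\section{Lower bounds for quasiconvex approximation}\label{sec:lower}

Rescaling the variable and the values changes only constants. We may therefore assume $\Ball(0,2)\subset K$ and use targets with any fixed bounds $L$ and $M$.

\subsection{Rounding networks of arbitrary depth}

In suitable coordinates, a small relative change of the weights moves the sublevel sets of an IqCNN by at most a small dilation. This limits the information that a network can store.

\begin{lemma}\label{lem:round}
Let $n\ge2$, $W\ge16$, and $0<\eta<1/10$. Let $X\subset\Ball(0,3/2)\times[\eta,\infty)$ be finite and nonempty. There is a family $\mathcal E$ of subsets of $X$ with
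\[\log\#\mathcal E\le Cn\bigl(\log(n\,\#X/\eta)+\log\log W\bigr)\]
and the following property. Let $F\in\Niq$ have $n(F)\le n$, weights bounded by $W$, and $F\le0$ on $\Ball(0,1/4)$. Then some $E\in\mathcal E$ satisfies, for all $(x,t)\in X$,
\begin{equation}\label{eq:pattern}
\min_{\Ball(x,\eta)}F>t+\eta\ \Longrightarrow\ (x,t)\in E\ \Longrightarrow\ \max_{\Ball(x,\eta)}F>t-\eta .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a base point.}
On a line, each unit creates at most two breakpoints, namely the endpoints of the interval $\{p_v\le0\}$. So all preactivations of all branches are affine on each of at most $2n+1$ intervals. On such an interval in direction $i$, the set where $|p_v|<\tau|\partial_ip_v|$ has length at most $2\tau$. Take $\tau=c/n^2$ and apply Fubini's theorem. We find $x_0\in\Ball(0,1/8)$ near which all $p_v$ are affine and at which $|\nabla p_v|\le Cn^2|p_v|$ for every $v$.

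\emph{Step 2: a normal form.}
Use the variable $\xi=x-x_0$. Let $\bar p_v$ and $\bar z_v$ be the affine functions that agree with $p_v$ and $z_v$ near $\xi=0$, and put $y_v=z_v-\bar z_v$. Then $p_v=\bar p_v+\sum_uw_{uv}y_u$, and hence
\[
y_v=\begin{cases}\max\{\sum_uw_{uv}y_u+m_v,\ 0\},&m_v=\bar p_v,\quad\text{if }\bar p_v(0)\le0,\\[2pt]
\max\{\sum_uw_{uv}y_u,\ m_v\},&m_v=-\bar p_v,\quad\text{if }\bar p_v(0)>0.\end{cases}
\]
In both cases $m_v(0)\le0$ and $|\nabla m_v|\le Cn^2|m_v(0)|$. For a branch $\phi\circ G$, put $H(\xi)=G(x_0+\xi)-G(x_0)$ and $\omega=\nabla G(x_0)$. Unfolding the recursion gives
\begin{equation}\label{eq:unfold}
H(\xi)=\omega\cdot\xi+\sum_uw_uy_u=\omega\cdot\xi+\max_\pi\sum_vc_{\pi,v}(w)\,m_v(\xi).
\end{equation}
Here $\pi$ runs over a finite set, and the $c_{\pi,v}$ are polynomials of degree at most $n$ with nonnegative coefficients. They depend only on the graph of the network and on the case that holds at each unit.

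\emph{Step 3: relative rounding.}
Let $\beta=\eta/10$ and $\theta=c\beta/n^3$. Round each nonzero hidden weight, and each nonzero coefficient of $\omega$ and of the $m_v$, to the nearest number $\pm(1+\theta)^k$ with $k\in\Z$. Let $\widetilde H$ be the resulting function \eqref{eq:unfold}. For $|\xi|\le2$, each product $c_{\pi,v}m_v(\xi)$ changes by at most $\beta c_{\pi,v}|m_v(0)|$, and $\omega\cdot\xi$ changes by at most $\beta|\omega|/8$. Since $(1\pm\beta)\,m_v(\xi/(1\pm\beta))=m_v(\xi)\mp\beta|m_v(0)|$, we get
\[
(1+\beta)H\Bigl(\frac{\xi}{1+\beta}\Bigr)-\frac{\beta|\omega|}8\ \le\ \widetilde H(\xi)\ \le\ (1-\beta)H\Bigl(\frac{\xi}{1-\beta}\Bigr)+\frac{\beta|\omega|}8 .
\]
Let $t\ge0$, and put $\Psi=\sup\{u:\phi(G(x_0)+u)\le t\}$, which may be $+\infty$. Because $F\le0$ on $\Ball(x_0,1/8)$ and $H(\xi)\ge\omega\cdot\xi$, we have $\Psi\ge|\omega|/8$. Therefore $H(\xi/(1+\beta))>\Psi$ implies $\widetilde H(\xi)>\Psi$, which implies $H(\xi/(1-\beta))>\Psi$. Let $\widetilde F$ be the maximum of $\phi(G(x_0)+\widetilde H)$ over the branches. We have shown that, for $t\ge0$ and $|\xi|\le2$,
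\begin{equation}\label{eq:dilate}
F\Bigl(x_0+\frac{\xi}{1+\beta}\Bigr)>t\ \Longrightarrow\ \widetilde F(\xi)>t\ \Longrightarrow\ F\Bigl(x_0+\frac{\xi}{1-\beta}\Bigr)>t.
\end{equation}

\emph{Step 4: counting.}
The rounded hidden weights are at most $2W$, and the other rounded numbers are at most $(nW)^{Cn}$ in absolute value. By the recursion, $\widetilde F(\xi)$ is $(nW)^{Cn}$-Lipschitz in these numbers for $|\xi|\le2$. Replace those of absolute value below $\eta(nW)^{-C'n}$ by zero, with $C'$ large. This gives latent functions $\widehat H$ and a maximum $\widehat F$ with $|\widehat F-\widetilde F|\le\eta$ on $\Ball(0,2)$. Choose $\hat x_0$ within $\eta/2$ of $x_0$ from a fixed net of size $C\eta^{-d}$. By \eqref{eq:dilate}, the set
\[E=\{(x,t)\in X:\widehat F(x-\hat x_0)>t\}\]
satisfies \eqref{eq:pattern}.

There are $n^{Cn}$ choices of the graphs, the cases, and the numbers of knots. Each of the $O(n)$ rounded numbers has at most $Cn\theta^{-1}\log(nW/\eta)$ possible values. Once these data and $\hat x_0$ are fixed, each branch determines $\#X$ planar points $(\widehat H(x-\hat x_0),t)$. A piecewise affine function with $k$ knots has at most $(C\#X)^{3k+2}$ possible sets of these points strictly below its graph. Indeed, the knots split the abscissas in at most $(\#X+1)^k$ ways, and each of the $k+1$ lines cuts off one of $O((\#X)^2)$ subsets. The set $E$ is the union of these sets over the branches. Multiplying the counts proves the lemma.
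\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
(i) Let $h=10\eps$. Consider all points $x_i=t_i\nu_i$ with $t_i\in h\Z\cap[1/2,1]$ and $\nu_i$ in a fixed maximal $\sqrt{2h}$-separated subset of the unit sphere. Their number $N$ has order $\eps^{-(d+1)/2}$. For $\sigma\in\{0,1\}^N$ put
\[
q_i(x)=t_i+h+2\min\{0,\nu_i\cdot x-t_i\},\qquad f_\sigma=\max\bigl\{|x|,\ \max_{\sigma_i=1}q_i\bigr\}\in\Fq(2).
\]
We have $q_i(x)\le|x|$ whenever $\bigl||x|-t_i\bigr|\ge h$. If $k\ne i$ and $t_k=t_i$, then $q_i(x_k)=t_i+h-t_i|\nu_i-\nu_k|^2\le t_k$. Hence $f_\sigma(x_i)=t_i+h\sigma_i$.

Let $F_\sigma$ be a network within $\eps$ of $f_\sigma$. Apply Lemma~\ref{lem:round} to $F_\sigma-1/3$, with weight bound $W+1$, $\eta=\eps$, and $X=\{(x_i,t_i+h/2-1/3)\}$. By \eqref{eq:pattern}, the set $E$ contains the $i$th pair exactly when $\sigma_i=1$. So $\#\mathcal E\ge2^N$. If $n\ge N$ there is nothing to prove. Otherwise $\log n=O(\log\eps^{-1})$, and the claim follows.

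(ii) Fix a smooth $\chi$ supported in $\Ball(0,1)$ with $\chi(0)>0$ and $\|D^2\chi\|\le1$. Let $h=4\eps/\chi(0)$. Take a maximal $2h$-separated set $x_1,\dots,x_N$ in $\{3/4\le|x|\le1\}$, so that $N$ has order $\eps^{-d}$. The functions
\[f_\sigma(x)=|x|^2+h^2\sum_i\sigma_i\chi\bigl((x-x_i)/h\bigr)\]
are convex and belong to $\Fsq(C)$. Let $x_i'=x_i+he_1$. If $F_\sigma$ is within $\eps$ of $f_\sigma$ in $W^{1,\infty}(K)$, then
\[
\bigl|F_\sigma(x_i)-F_\sigma(x_i')-|x_i|^2+|x_i'|^2-4\eps h\sigma_i\bigr|\le\eps h.
\]
Apply Lemma~\ref{lem:round} to $F_\sigma-1/3$ with $\eta=\eps^3$ and $X=\{x_i,x_i':i\le N\}\times(\eta\Z\cap(0,2])$. Since $F_\sigma$ is $C$-Lipschitz on $K$, the set $E$ determines all $F_\sigma(x_i)$ and $F_\sigma(x_i')$ within $C\eta$. It therefore determines $\sigma$, and we conclude as in (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pieces}}

\begin{proof}
Write $x=(x_1,x',x_d)$ with $x'\in\R^{d-2}$, and let
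\[f(x)=\frac{x_d+|x'|^2}{x_1+b},\qquad b=R+1.\]
Its sublevel sets in $K_\delta$ are convex. Let $F$ be as in the theorem. Then $\partial_dF\ge c$. On a fixed cube $Q$ around the origin, the equation $F(x_1,x',u)=t$ defines a continuous piecewise affine function $u(x_1,x',t)$. Quasiconvexity of $F$ makes $u$ concave in $x_1$. The gradient of $u$ is determined by that of $F$, and almost everywhere
\begin{equation}\label{eq:u}
\partial_1u=t+O(\eps),\qquad\nabla_{x'}u=-2x'+O(\eps),\qquad\partial_tu=x_1+b+O(\eps).
\end{equation}

Let $w=C_0\eps$ with $C_0$ large. Call a point of $\frac12Q$ \emph{good} if $u$ is affine near it and $\partial_1u(\cdot,x',t)$ varies by at most $C_1\eps^2$ on $[x_1-2w,x_1+2w]$. On almost every line in direction $x_1$, the function $\partial_1u$ is monotone with total variation $O(\eps)$. Its variation on these windows thus has mean $O(w\eps)$. For $C_1$ large, the good points fill at least half of $\frac12Q$.

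Consider the good points with one given value of $\nabla u$. By \eqref{eq:u}, their coordinates $(x_1,x')$ lie in a set of diameter at most $w$. Let $(x_1,x',t)$ and $(\tilde x_1,x',\tilde t)$ be two of them, and put
\[
\varrho(s)=\frac{u(x_1+w,x',s)-u(x_1-w,x',s)}{2w}.
\]
Both $\varrho(t)$ and $\varrho(\tilde t)$ are within $C_1\eps^2$ of the common value of $\partial_1u$. On the other hand, $\varrho'=1+O(\eps/w)\ge1/2$ by \eqref{eq:u}. Hence $|t-\tilde t|\le4C_1\eps^2$. By Fubini's theorem, each value of $\nabla u$ accounts for good points of measure $O(\eps^{d+1})$, so there are at least $c\,\eps^{-(d+1)}$ values.

Finally, $\max_i\phi_i(a_i\cdot x)$ has at most one gradient for each piece of each $\phi_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cond}}

\begin{proof}
The one-branch network in the proof of Theorem~\ref{thm:lip} has $\operatorname{Lip}(\phi)\le1$ and $0\le G\le q^{J+1}$ on $K$. This gives the upper bound.

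For the lower bound, put $h=3\eps$, $w=c_0\eps^{2/3}$, and $t_j=1/2+jh$ for $0\le j\le J=\lfloor1/(2h)\rfloor$. For small $\eps$ we have $h\le w\le1/8$. Let $\nu_j$ run cyclically through $\lceil2w/h\rceil+1$ equally spaced points of a great circle. If $0<|t_i-t_j|<2w$, then $1-\nu_i\cdot\nu_j\ge c(h/w)^2\ge4w$, provided that $c_0$ is small. Define
\[
q_j(x)=t_j+2\min\{0,\nu_j\cdot x-t_j+w\},\qquad f=\max\bigl\{|x|,\ \max_jq_j\bigr\}\in\Fq(2).
\]
The inequality $q_i(x)>|x|$ requires $t_i-2w<|x|<t_i$ and $\nu_i\cdot x>|x|-w$. It follows that $f=q_j$ on the segment $\{s\nu_j:t_j-2w\le s\le t_j\}$. For $j\ge2$, the collinear points
\[
a_j=(t_j-w-h)\nu_j,\qquad b_j=(t_j-w)\nu_j,\qquad c_j=t_j\nu_j
\]
therefore satisfy $f(a_j)=t_{j-2}$ and $f(b_j)=f(c_j)=t_j$.

Suppose that $|f-\phi\circ G|\le\eps$ on $K$, and put $u_j=\sup\{G(x):f(x)\le t_j\}$. Since $t_j-\eps>t_{j-1}+\eps$ and $\phi$ is nondecreasing, $G(b_j)\ge u_{j-1}$. Convexity gives $(w+h)G(b_j)\le wG(a_j)+hG(c_j)\le wu_{j-2}+hu_j$. Hence
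\[u_j-u_{j-1}\ge(w/h)\,(u_{j-1}-u_{j-2}).\]
Also $\phi(u_1)-\phi(u_0)\ge h-2\eps=\eps$. We conclude that
\[\cond(\phi,G)\ge\eps\,(w/h)^{J-1}\ge\exp\bigl(c\,\eps^{-1}\log\eps^{-1}\bigr).\qedhere\]
\end{proof}

\section{Conclusion}\label{sec:concl}

Convex sublevel sets are enough for structure-preserving approximation of gradients. The optimal complexity exponent is $d$ for $C^{1,1}$ quasiconvex targets in $W^{1,\infty}$, and it is $(d+1)/2$ for Lipschitz targets in $L^\infty$. The absence of a convex latent function still has two costs. A piecewise affine approximant may need $\Omega(\eps^{-(d+1)})$ pieces, so an optimal network must reuse its hidden units. A single latent function may also have to be exponentially ill-conditioned.

These results concern expressive power in fixed dimension and make no claim about training. We have not removed the logarithm from Theorem~\ref{thm:lower}. We also do not know whether the rate of Theorem~\ref{thm:smooth} is attainable with well-conditioned branches, or with one branch when the target has critical points.

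\end{document}
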